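# Query bounds for minimizing c-submodular functions on convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara–Okamoto (2003) showed that c-submodular functions on the extreme sets of a convex geometry have a greedy algorithm and a convex Lovász extension. For ordinary submodular functions, these two facts lead to efficient minimization. We prove that this last step does not extend, and we measure the failure. Suppose that the geometry is known and only function evaluations are counted. On $n$ elements, approximating the minimum within a factor $\alpha$, where $2\le\alpha\le n/2$, needs at least $\exp(n/(240\alpha))$ evaluations in the worst case, even with randomization. Conversely, $\alpha^{(n/\alpha)^{1+o(1)}}$ evaluations suffice as $n/\alpha\to\infty$. For geometries with a fixed number $k$ of convex layers, the best factor attainable with polynomially many evaluations is exactly $k$. Finally, poset shellings are the only convex geometries whose direct powers allow exact minimization with polynomially many evaluations.

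*Key words:* Convex geometry; Extreme set; Lovász extension; Query complexity; Submodularity

## 1 Introduction

Minimization of submodular functions is closely tied to the greedy algorithm of Edmonds [4]. That algorithm evaluates the convex extension of Lovász [13], and convex optimization then gives a minimizer in polynomial time [9]. Faigle–Kern [5], Krüger [12] and Ando [1] carried the greedy algorithm and the extension over to the antichains of a poset. Kashiwabara–Okamoto [11] did so for all convex geometries by introducing c-submodular functions. See Fujishige [7] and Faigle–Kern–Peis [6] for later frameworks.

In this paper, we ask how much of the minimization theory survives in the setting of [11]. We are not aware of earlier bounds for this problem on general convex geometries. The closest lower bounds that we know are those of Svitkina–Fleischer [16], who proved that several constrained problems for non-negative submodular functions cannot be approximated within $o(\sqrt{n/\log n})$ with polynomially many queries. Our problem has no side constraint, and its minimum is non-positive.

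Let $E$ be a set of $n\geq 1$ elements. A family $\mathcal L\subseteq 2^E$ is a *convex geometry* if it contains $\emptyset$ and $E$, is closed under intersection, and each member other than $E$ can be enlarged by one element to another member. Its members are called *closed*, and $\tau(A)$ denotes the smallest closed set containing $A$. The order ideals of a poset form a convex geometry, called a *poset shelling*. These are exactly the convex geometries closed under union [11, Proposition 1.2].

Put $\mathrm{ex}(A)=\{a\in A:a\notin\tau(A\setminus\{a\})\}$ and $\mathrm{ex}(\mathcal L)=\{\mathrm{ex}(A):A\in\mathcal L\}$. The members of $\mathrm{ex}(\mathcal L)$ are the *extreme sets*. They form a lattice, in which $X\preceq Y$ means $\tau(X)\subseteq\tau(Y)$. Write $X\sqcap Y=(X\wedge Y)\cap(X\cup Y)$ and $X\diamond Y=(X\cap Y)\setminus(X\vee Y)$, and let $\chi^X$ be the characteristic vector of $X$. A function $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ with $f(\emptyset)=0$ is *c-submodular* if
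$$f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y) \tag{1.1}$$
whenever $\chi^X+\chi^Y=\chi^{X\vee Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}$. The class is closed under sums and contains every linear function $X\mapsto x(X)=\sum_{e\in X}x(e)$.

Every $c\in\mathbb R^E_+$ has a unique *chain decomposition*
$$c=\sum_{i=1}^m\lambda_i\chi^{X_i},\qquad X_1\succ\cdots\succ X_m\succ\emptyset,\quad\lambda_i>0, \tag{1.2}$$
and the $\lambda_i$ are integers when $c$ is integral [11, Lemma 4.1 and Section 4.2]. The *Lovász extension* of $f$ is $\hat f(c)=\sum_i\lambda_if(X_i)$. We use the following results of [11].

**Proposition 1.1** ([11, Theorem 4.2 and Lemmas 3.4, 3.12]). *A function $f$ with $f(\emptyset)=0$ is c-submodular if and only if $\hat f$ is convex. In that case, for each $c\in\mathbb R_+^E$, the greedy algorithm evaluates $f$ on $n$ sets, including all the sets in (1.2), and yields $x\in\mathbb R^E$ such that $\langle x,c\rangle=\hat f(c)$ and $x(X)\le f(X)$ for all $X\in\mathrm{ex}(\mathcal L)$.*

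Now we fix the model. An algorithm knows $\mathcal L$ and may query values of $f$. All other computation is free. It returns $\emptyset$ or a queried set $X$, and this is an *$\alpha$-approximation* if its value is at most $(\min f)/\alpha$. Let $Q(\mathcal L,\alpha)$ be the least number of queries with which a randomized algorithm finds an $\alpha$-approximation with probability at least $2/3$, for every c-submodular $f$. Let $Q(n,\alpha)$ be the maximum of $Q(\mathcal L,\alpha)$ over the convex geometries on $n$ elements. All our upper bounds are attained by deterministic algorithms. Logarithms have base $2$.

Our main theorem is the following.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for $2\le\alpha\le n/2$ and $s=n/\alpha$,*
$$\exp(s/240)\ \le\ Q(n,\alpha)\ \le\ \alpha^{\,s\cdot2^{C\sqrt{\log s}}}.$$

Thus polynomially many queries cannot give a factor $o(n/\log n)$. This cannot be strengthened to a linear lower bound, since they do give the factor $\varepsilon n$ for each fixed $\varepsilon>0$ and all large $n$. For fixed $0<\delta<1$, the theorem determines the exponent:
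$$Q(n,n^{1-\delta})=\exp\bigl(n^{\delta+o(1)}\bigr).$$

The *depth* of $\mathcal L$ is its number of convex layers, that is, the number of times all extreme points must be removed to exhaust $E$. Depth one means $\mathcal L=2^E$, which is ordinary submodular minimization. For this parameter we obtain an exact threshold.

**Theorem 1.3.** *If $\mathcal L$ has $n$ elements and depth $k$, then $Q(\mathcal L,k)\le2n^3$. For fixed $k\ge2$, fixed $1\le\alpha<k$ and all large $n$, some convex geometry of depth $k$ on $n$ elements has $Q(\mathcal L,\alpha)\geq\exp(\Omega(n))$.*

The last theorem shows that every geometry other than a poset shelling gives rise to hard instances. The *direct power* $\mathcal L^N$ is defined on $N$ disjoint copies of $E$. A set is closed in it if its part in each copy is closed.

**Theorem 1.4.** *Fix a convex geometry $\mathcal L$ on $n$ elements. If $\mathcal L$ is a poset shelling, then $Q(\mathcal L^N,1)\le2(nN)^3$. Otherwise $Q(\mathcal L^N,\alpha)\geq\exp(\Omega(N))$ for every fixed $1\le\alpha<3/2$. The constant $3/2$ is best possible for the geometry of three collinear points.*

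The assertion on poset shellings is essentially a known consequence of Ando's convexity theorem [1] and Stanley's triangulation of the chain polytope [15]. We include it to complete the characterization.

Section 2 develops properties of chain decompositions. Section 3 proves Theorem 1.2, and Section 4 derives Theorems 1.3 and 1.4 from the same tools. Section 5 records what remains open.

## 2 Some properties of chain decompositions

We first recall standard facts [3, 11]. For every $A\subseteq E$ we have $\mathrm{ex}(\tau(A))=\mathrm{ex}(A)$ and $\tau(\mathrm{ex}(A))=\tau(A)$. In particular, $X\vee Y=\mathrm{ex}(X\cup Y)$. Subsets of extreme sets are extreme sets. An element $e$ of a closed set $A$ is extreme exactly when $A\setminus\{e\}$ is closed. By [11, Lemma 2.4],
$$X\preceq Y\quad\Longrightarrow\quad Y\cap\tau(X)\subseteq X. \tag{2.1}$$
Consequently, for all $X,Y\in\mathrm{ex}(\mathcal L)$,
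$$\chi^{X\vee Y}\le\chi^X\ \text{ outside }\tau(Y),\qquad\chi^{X\vee Y}\le\chi^Y\ \text{ on }\tau(Y). \tag{2.2}$$

It is convenient to read (1.2) as a schedule in which the set $X_i$ is processed for time $\lambda_i$. Its *length* is $g(c)=\sum_i\lambda_i$. Put $Y_t(c)=X_i$ for $\lambda_1+\dots+\lambda_{i-1}\le t<\lambda_1+\dots+\lambda_i$, and $Y_t(c)=\emptyset$ for $t\ge g(c)$. Then
$$c=\int_0^{g(c)}\chi^{Y_t(c)}\,dt,\qquad\hat f(c)=\int_0^{g(c)}f(Y_t(c))\,dt. \tag{2.3}$$
Note that $g(c)\le c(E)$ and that $Y_0(c)$ is the extreme set of the support of $c$.

**Lemma 2.1.** *Let $c,c'\in\mathbb R^E_+$, $\theta\ge0$ and $Y=Y_\theta(c)$. If $c'\le c$ outside $\tau(Y)$, then $Y_\theta(c')\preceq Y$.*

*Proof.* Suppose not. Both schedules are right-continuous step functions, so there is a smallest $t\le\theta$ with $Y_t(c')\not\preceq Y_t(c)$. Take $e\in Y_t(c')\setminus\tau(Y_t(c))$. Then $e\notin\tau(Y)$, and so $c'(e)\le c(e)$.

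Consider any time $u$ with $e\in Y_u(c)$. We have $u<t$. Hence $Y_u(c')\preceq Y_u(c)$ and $e\in\tau(Y_u(c'))$, and (2.1) gives $e\in Y_u(c')$. In addition, $e\in Y_u(c')$ for all $u$ in an interval starting at $t$. By (2.3) we obtain $c'(e)>c(e)$, a contradiction. □

**Lemma 2.2.** *The length $g$ is monotone. Moreover, under the assumptions of Lemma 2.1, if $w\in\mathbb R^E_+$ and $c'\le w$ on $\tau(Y)$, then $g(c')\le\theta+g(w)$.*

*Proof.* Monotonicity is the case $\theta=g(c)$ of Lemma 2.1. For the second statement, put $c''=\int_\theta^\infty\chi^{Y_t(c')}dt$. By uniqueness of the chain decomposition, $g(c')\le\theta+g(c'')$. By Lemma 2.1, $c''$ vanishes outside $\tau(Y)$. Hence $c''\le w$ and $g(c'')\le g(w)$. □

The next lemma is the key to the upper bound. The vector $\chi^X+\chi^Z$ may decompose into a long chain, and convexity alone loses one unit for each member of that chain. A recursion reduces this loss to $|Z|^{o(1)}$.

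**Lemma 2.3.** *Let $j\ge1$ be an integer and $K=2^j$. Let $h$ be c-submodular with $h\ge-1$ everywhere. If $X,Z\in\mathrm{ex}(\mathcal L)$ and $|Z|\le K^j$, then*
$$h(X\vee Z)\le h(X)+h(Z)+2K^2.$$

*Proof.* Write $\Delta(X,Z)=h(X\vee Z)-h(X)-h(Z)$. We show by induction on $l\ge0$ that, for all extreme sets $X$ and $Z$,
$$g(\chi^X+\chi^Z)\le K^l+2\quad\Longrightarrow\quad\Delta(X,Z)\le(2^{l+1}-1)K. \tag{2.4}$$

Put $c=\chi^X+\chi^Z$ and $Y_i=Y_i(c)$ for integers $i\geq 0$. Since $c$ is integral, $c=\sum_i\chi^{Y_i}$, where $Y_0=X\vee Z$. Convexity and homogeneity give $\hat h(c)\le h(X)+h(Z)$. Therefore
$$\Delta(X,Z)\le-\sum_{i=1}^{K^l+1}h(Y_i).$$
For $l=0$, the right side is at most $2\le K$.

Let $l\ge1$. We may assume $\Delta(X,Z)>0$. Then the non-negative numbers $h(Y_i)+1$, for $1\le i\le K^l+1$, have sum less than $K^l+1$. Hence some $Y=Y_i$ with $1\le i\le K^{l-1}$ satisfies $h(Y)\le K$.

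By (2.2), both $\chi^X+\chi^Y$ and $\chi^{X\vee Y}+\chi^Z$ are at most $c$ outside $\tau(Y)$. On $\tau(Y)$, they are at most $\chi^Y+\chi^{X\cap\tau(Y)}$ and $\chi^Y+\chi^{Z\cap\tau(Y)}$, respectively. Each of these bounds is a sum along a chain, so it has length at most $2$. Lemma 2.2 with $\theta=i$ gives
$$g(\chi^X+\chi^Y)\le K^{l-1}+2,\qquad g(\chi^{X\vee Y}+\chi^Z)\le K^{l-1}+2.$$
Since $Y\preceq X\vee Z$, the induction hypothesis yields
$$\Delta(X,Z)=\Delta(X,Y)+\Delta(X\vee Y,Z)+h(Y)\le2(2^l-1)K+K.$$
This proves (2.4).

It remains to check that $g(c)\le|Z|+2$, since we may then take $l=j$. Each element of $Z\setminus X$ lies in exactly one $Y_i$. So at most $|Z|$ indices have $Y_i\not\subseteq X$. The non-empty $Y_i$ contained in $X$ are nested under inclusion by (2.1). They have a common element, and $c\le2\chi^E$, so there are at most two such indices. □

The last lemma of this section is a version of the centerpoint cutting-plane method; see Basu–Oertel [2]. We use the centerpoint theorem [14]: a finite non-empty multiset in $\mathbb R^D$ has a point in its convex hull such that every closed halfspace containing this point contains at least a $1/(D+1)$ fraction of the multiset.

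**Lemma 2.4.** *Let $f$ be c-submodular. Suppose that a non-empty family $\mathcal S\subseteq\mathrm{ex}(\mathcal L)$ and maps $\Phi_i:\mathcal S\to\mathrm{ex}(\mathcal L)$ are given, indexed by a finite non-empty set $I$. With at most $2|I|^2n^3$ queries, one can find a probability distribution $\mu$ on $\mathcal S$ such that the vectors $c_i=\sum_X\mu(X)\chi^{\Phi_i(X)}$ satisfy*
$$\max_{i\in I}\hat f(c_i)\le\min_{X\in\mathcal S}\max_{i\in I}f(\Phi_i(X)),$$
*and such that all non-empty sets $Y_t(c_i)$ have been queried.*

*Proof.* Represent $X$ by the point $(\chi^{\Phi_i(X)})_{i\in I}$ in dimension $D=|I|n$. Initially all members of $\mathcal S$ are active.

In each round, take a centerpoint $(c_i)_{i\in I}$ of the active members. Apply Proposition 1.1 to every $c_i$, using $D$ queries in total. Choose $i$ maximizing $\hat f(c_i)$, and let $x$ be the corresponding vector. Deactivate each $X$ with $x(\Phi_i(X))\ge\langle x,c_i\rangle$. Such an $X$ satisfies $f(\Phi_i(X))\ge\hat f(c_i)$.

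Each round removes at least a $1/(D+1)$ fraction of the active members. Since $|\mathcal S|\le2^n$, none remains after $n(D+1)$ rounds. The centerpoint with the smallest value of $\max_i\hat f(c_i)$ then has the required properties. □

## 3 Proof of the main theorem

We begin with the lower bound. The first lemma is the usual indistinguishability argument; compare [16, Lemma 2.1].

**Lemma 3.1.** *Let $\gamma\ge0$, and let $f_0\ge-\gamma$ be a function on $\mathrm{ex}(\mathcal L)$. Let $f$ be a random c-submodular function which always satisfies $\min f<-\alpha\gamma$. If $\Pr[f(Y)\ne f_0(Y)]\le p$ for every $Y$, then $Q(\mathcal L,\alpha)\ge2/(3p)$.*

*Proof.* Fix the random bits of an algorithm making at most $T$ queries, and answer its queries by $f_0$. With probability at least $1-Tp$, the function $f$ gives the same answers. In this case the returned set has value at least $-\gamma$, and the algorithm fails. Averaging over the random bits gives $Tp\ge2/3$. □

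Call $D\subseteq E$ a *block* if every closed set $A$ satisfies $A\cap D\subseteq\mathrm{ex}(A)$ or $\mathrm{ex}(A)\cap D=\emptyset$. Blocks allow us to import ordinary submodular functions.

**Lemma 3.2.** *If $D$ is a block and $u:2^D\to\mathbb R$ is submodular with $u(\emptyset)=0$, then $f(Y)=u(Y\cap D)$ is c-submodular.*

*Proof.* Fix $c$ and write $Y_t=Y_t(c)$. If $Y_t\cap D\ne\emptyset$ and $t'>t$, then $Y_{t'}\cap D\subseteq\tau(Y_t)\cap D=Y_t\cap D$. So the sets $Y_t\cap D$ form a chain under inclusion. By (2.3), $\hat f(c)$ is the ordinary Lovász extension of $u$ at $c|_D$. This is convex in $c$, and Proposition 1.1 applies. □

We use a variant of the hidden-set functions of Goemans–Harvey–Iwata–Mirrokni [8] and Svitkina–Fleischer [16]. Take integers $d\ge2$ and $N\ge1$, and a real number $0<\delta<1-1/d$. Put
$$q=(d-1)N,\qquad\eta=1-1/d-\delta.$$
Let $D$ consist of $N$ disjoint groups of size $d$. Obtain $R\subseteq D$ by omitting one element from each group, uniformly and independently. Thus $|R|=q$. For $S\subseteq D$, define
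$$u_0(S)=-\max\{0,\ |S|-q\},\qquad u_R(S)=-\max\{0,\ |S|-q,\ |S\cap R|-q+\eta N\}.$$

**Lemma 3.3.** *The functions $u_0$ and $u_R$ are submodular, vanish at $\emptyset$, and take values in $[-N,0]$. Moreover, $u_R(R)=-\eta N$, and $\Pr[u_R(S)\ne u_0(S)]\le\exp(-2\delta^2N)$ for every $S$.*

*Proof.* We have $u_0(S)+|S|=\min\{q,|S|\}$ and
$$u_R(S)+|S|=\min\bigl\{q,\ |S\setminus R|+\min\{|S\cap R|,\ q-\eta N\}\bigr\}.$$
Truncating a monotone submodular function at a constant preserves submodularity. So both functions are submodular. The statements on their values are immediate.

Given $S$, fix a set $S'$ of size $q$ which contains $S$ or is contained in $S$. If $u_R(S)\ne u_0(S)$, then
$$|S'\cap R|\ge|S\cap R|-\max\{0,|S|-q\}>q-\eta N,$$
that is, $|S'\setminus R|<\eta N$. Now $|S'\setminus R|$ is a sum of $N$ independent $0/1$ variables, and its mean is $q/d=(\eta+\delta)N$. Hoeffding's inequality [10] gives the bound. □

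On a single copy of $D$, the hidden set is useless, because $D$ itself is a minimizer. We now build a geometry in which the hidden sets of many copies can be used together, while the visible minimizers cannot.

**Lemma 3.4.** *If $n\ge kdN$ and $1\le\alpha<k\eta$, then some convex geometry $\mathcal L$ of depth $k$ on $n$ elements satisfies*
$$Q(\mathcal L,\alpha)\ge\frac{2}{3k}\exp(2\delta^2N).$$

*Proof.* Let $E$ consist of disjoint copies $D_1,\dots,D_k$ of $D$ and $n-kdN$ further elements. Call an index $i$ *overfull* for $A$ if $|A\cap D_i|>q$. Declare $A$ closed if it contains $D_{i+1}\cup\dots\cup D_k$ whenever $i$ is overfull.

This family contains $\emptyset$ and $E$ and is closed under intersection. A closed set stays closed when we add one of the further elements, or an element of the last $D_i$ that it does not contain. So we have a convex geometry.

For closed $A$, an element of $A\cap D_l$ is extreme exactly when no index $i<l$ is overfull. The further elements of $A$ are always extreme. It follows that each $D_l$ is a block, that the depth is $k$, and that an extreme set has at most one overfull index.

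Identify each $D_i$ with $D$ and put
$$f_0(Y)=\sum_{i=1}^ku_0(Y\cap D_i),\qquad f_R(Y)=\sum_{i=1}^ku_R(Y\cap D_i).$$
These functions are c-submodular by Lemma 3.2. At most one term of $f_0(Y)$ is non-zero, so $f_0\ge-N$. The union of the $k$ copies of $R$ has no overfull index. Hence it is an extreme set, and its value under $f_R$ is $-k\eta N<-\alpha N$. Lemma 3.1 applies with $p=k\exp(-2\delta^2N)$. □

Next we turn to the upper bound. By (2.3), a vector with very negative Lovász extension gives a good set if its schedule is short. We shorten schedules by joining the candidate sets with a few small sets, and Lemma 2.3 controls the cost of doing so.

Let $s=n/\alpha\ge2$, and let $j$ be the least positive integer with $2^{j^2}\ge2^{j+3}s$. Then $3\le j\le\sqrt{\log s}+4$. Put
$$K=2^j,\qquad b=8Ks,\qquad r=\lceil4jK^2s\rceil.$$
Note that $b\le K^j$ and $jb\le r$. The algorithm (M) is shown in Fig. 1.

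> **Algorithm (M)**
>
> **Step 1.** Query every extreme set with at most $4r$ elements.
>
> **Step 2.** Perform one round for each triple $(B,m,\omega)$ such that
>
> - $B=E$, or $B=\tau(V)\setminus\{e\}$ with $V\in\mathrm{ex}(\mathcal L)$, $|V|\le r$ and $e\in V$;
> - $m$ is an integer with $4r<m\le n$;
> - $\omega$ is a value returned in Step 1.
>
> In this round, put
> $$\mathcal S=\{X\in\mathrm{ex}(\mathcal L):X\subseteq B,\ |X|=m\},$$
> $$\mathcal Z=\{Z\in\mathrm{ex}(\mathcal L):Z\subseteq B,\ |Z|\le b,\ f(Z)\le\omega\}.$$
> Let $\mathcal U$ consist of the unions of at most $j$ members of $\mathcal Z$, including $\emptyset$. If $\mathcal S\ne\emptyset$, apply Lemma 2.4 to the maps $X\mapsto\mathrm{ex}(X\cup U)$, $U\in\mathcal U$.
>
> **Step 3.** Return a queried set of smallest value.

Figure 1: An $\alpha$-approximation algorithm.

**Lemma 3.5.** *Suppose that all values in Step 1 are at least $-1$ and that $\min f<-\alpha$. Then some round of Step 2 has the following properties.*

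1. *$\mathcal Z$ consists of all extreme sets $Z\subseteq B$ with $|Z|\le b$ and $f(Z)\le2K$.*
2. *Some $X\in\mathcal S$ satisfies $f(\mathrm{ex}(X\cup U))\le-m/(2s)$ for all $U\in\mathcal U$.*

*Proof.* Every minimizer of $f$ has more than $4r$ elements. Let $X$ attain
$$\varepsilon=\max\left\{\frac{-f(Y)}{|Y|-r}:Y\in\mathrm{ex}(\mathcal L),\ |Y|>4r\right\},$$
and put $m=|X|$. Then $\varepsilon>\alpha/n=1/s$. The c-submodular function $h(Y)=f(Y)+\varepsilon|Y|$ satisfies
$$h(X)=\varepsilon r,\qquad h(Y)\ge\varepsilon\min\{|Y|,r\}-1\quad(Y\in\mathrm{ex}(\mathcal L)). \tag{3.1}$$
The inequality follows from the definition of $\varepsilon$ when $|Y|>4r$, and from the assumption on Step 1 otherwise.

We choose $B\supseteq X$ so that every closed set between $X$ and $B$ has more than $r$ extreme points. If every closed set containing $X$ has this property, take $B=E$. Otherwise take a minimal closed set $A\supseteq X$ with $|\mathrm{ex}(A)|\le r$. Since $|X|>r$, we have $A\ne\tau(X)$. So there is $e\in\mathrm{ex}(A)\setminus X$, and $B=A\setminus\{e\}$ is as required.

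Let $\omega$ be the largest value from Step 1 not exceeding $2K$. It exists because $f(\emptyset)=0$. The round $(B,m,\omega)$ then has property 1.

Fix $U=Z_1\cup\dots\cup Z_l\in\mathcal U$ with $Z_i\in\mathcal Z$ and $l\le j$. Put
$$X'=\mathrm{ex}(X\cup U)=X\vee Z_1\vee\dots\vee Z_l.$$
By the choice of $B$, we have $|X'|>r$. Hence $h(X')\ge\varepsilon r-1$.

Choose $W\subseteq X\setminus X'$ with $|W|=\min\{r,|X\setminus X'|\}$, and put $h'(Y)=h(Y)-\varepsilon|Y\cap W|$. This function is c-submodular, and $h'\ge-1$ by (3.1). Also $h'(Z_i)\le2K+\varepsilon b$. Applying Lemma 2.3 to $h'$ once for each $Z_i$, we get
$$h(X')=h'(X')\le\varepsilon r-\varepsilon|W|+j(2K+\varepsilon b+2K^2).$$
Since $\varepsilon s>1$ and $K\ge8$,
$$j(2K+\varepsilon b+2K^2)+1<\varepsilon sj(2K^2+10K+1)\le\varepsilon r.$$
Therefore
$$\varepsilon r-1\le h(X')<2\varepsilon r-\varepsilon|W|-1.$$
This forces $|W|<r$. So $W=X\setminus X'$ and $|X'|\ge m-|W|$. Using $m>4r$, we conclude that
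$$f(X')=h(X')-\varepsilon|X'|<\varepsilon(2r-m)<-\frac{m}{2s}.\qquad\square$$

**Lemma 3.6.** *A round with the two properties of Lemma 3.5 queries a set of value less than $-1$.*

*Proof.* Suppose not. Let $\mu$ and $c_U$, $U\in\mathcal U$, be given by Lemma 2.4. Property 2 gives $\hat f(c_U)\le-m/(2s)$. All sets in the schedule of $c_U$ have value at least $-1$, so
$$g(c_U)\ge\frac{m}{2s}\qquad(U\in\mathcal U). \tag{3.2}$$
Also $c_U(E)\le m+jb\le2m$.

Let $U$ be a union of fewer than $j$ members of $\mathcal Z$. Put $p=g(c_U)$ and $Y_t=Y_t(c_U)$. We have
$$\int_0^p\left(\frac{f(Y_t)+1}{p}+\frac{|Y_t|}{2m}\right)dt\le2,$$
and both terms of the integrand are non-negative. Hence the integrand is at most $2K/p$ at some time $\theta<p/K$. The set $Y=Y_\theta$ satisfies $f(Y)\le2K$ and, by (3.2), $|Y|\le4Km/p\le b$. It lies in the support of $c_U$, and hence in $B$. Thus $Y\in\mathcal Z$ and $U\cup Y\in\mathcal U$.

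For every $X\in\mathcal S$, we have $\mathrm{ex}(X\cup U\cup Y)=\mathrm{ex}(X\cup U)\vee Y$. Averaging (2.2) with respect to $\mu$ shows that $c_{U\cup Y}\le c_U$ outside $\tau(Y)$ and $c_{U\cup Y}\le\chi^Y$ on $\tau(Y)$. By Lemma 2.2,
$$g(c_{U\cup Y})\le g(c_U)/K+1.$$

Start from $U=\emptyset$, where $g(c_\emptyset)\le m$, and repeat this step $j$ times. Since $K^j\ge4s$ and $m>8s$, we reach $U\in\mathcal U$ with
$$g(c_U)\le\frac{m}{K^j}+2<\frac{m}{2s}.$$
This contradicts (3.2). □

We can now combine the lemmas.

*Proof of Theorem 1.2.* We first prove the lower bound. In the shelling of a linear order, the non-empty extreme sets are the singletons. Give one random singleton the value $-1$ and all other sets the value $0$. This function is linear, so Lemma 3.1 with $f_0=0$ and $\gamma=0$ gives $Q(n,\alpha)\ge2n/3$.

Now put $d=2$, $\delta=\eta=1/4$, $k=\lfloor4\alpha\rfloor+1\le5\alpha$ and $N=\lfloor n/(2k)\rfloor$. If $N\le1$, then $s<20$, and $2n/3\ge\exp(s/240)$ because $n\geq4$. If $N\ge2$, then $n\ge4k$ and $N\ge n/(3k)\ge s/15$. Multiplying the bound above by that of Lemma 3.4 gives
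$$Q(n,\alpha)^2\ge\frac{4n}{9k}\exp(N/8)\ge\exp(s/120).$$

For the upper bound, Lemmas 3.5 and 3.6 show that $\min f\ge-\alpha$ whenever all values queried by (M) are at least $-1$. With fixed rules for breaking ties, the queries of (M) do not change when $f$ is multiplied by a positive number. Hence $\min f\ge-\alpha\gamma$ for every $\gamma>0$ such that all queried values are at least $-\gamma$. Taking the infimum over such $\gamma$ shows that (M) returns an $\alpha$-approximation.

It remains to count queries. Put $M=\sum_{i\le4r}\binom ni$, so that $n\le M$. If $n\le4r$, then $M=2^n\le\alpha^{4r}$. Otherwise $M\le(3n/(4r))^{4r}\le\alpha^{4r}$, because $r\ge s$.

There are at most $n^2M^2$ rounds. In each round $|\mathcal U|\le M$, since the members of $\mathcal U$ have at most $r$ elements. The total number of queries is therefore at most
$$M+2n^5M^4\le3M^9\le\alpha^{36r+2}.$$
Finally, $j\le\sqrt{\log s}+4$ and $s\geq2$ give $36r+2\le s\cdot2^{C\sqrt{\log s}}$ for an absolute constant $C$. □

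## 4 Consequences of the proof

In this section we compare the lower bounds with the most direct use of the Lovász extension. Define
$$\rho(\mathcal L)=\sup\bigl\{g(c):c\in\mathrm{conv}\{\chi^X:X\in\mathrm{ex}(\mathcal L)\}\bigr\}.$$

**Lemma 4.1.** *Every convex geometry on $n$ elements satisfies $Q(\mathcal L,\rho(\mathcal L))\le2n^3$.*

*Proof.* Apply Lemma 2.4 to the identity map on $\mathrm{ex}(\mathcal L)$. We obtain $c$ with $\hat f(c)\le\min f$ and $g(c)\le\rho(\mathcal L)$. Let $-\gamma\le0$ be the smallest value among $\emptyset$ and the queried sets. By (2.3), $\min f\ge\hat f(c)\ge-\gamma\rho(\mathcal L)$. □

### 4.1 The exact threshold for fixed depth

*Proof of Theorem 1.3.* The convex layers form the chain decomposition of $\chi^E$, so $g(\chi^E)=k$. Since $g$ is monotone, $\rho(\mathcal L)\le k$, and Lemma 4.1 gives the upper bound.

Given $\alpha<k$, fix $d$ large and $\delta$ small so that $k(1-1/d-\delta)>\alpha$. Lemma 3.4 with $N=\lfloor n/(kd)\rfloor$ gives the lower bound. □

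### 4.2 Characterization of poset shellings by minimization

For a closed set $B$, the closed subsets of $B$ form a convex geometry $\mathcal L|B$. Its extreme sets are those of $\mathcal L$ contained in $B$. The next lemma transfers hard instances from $\mathcal L|B$ to $\mathcal L$.

**Lemma 4.2.** *Let $B$ be closed and $H>0$. Every c-submodular function $f:\mathrm{ex}(\mathcal L|B)\to[-H,0]$ has a c-submodular extension to $\mathrm{ex}(\mathcal L)$ whose new values are non-negative and do not depend on $f$.*

*Proof.* Put $F(Y)=f(Y)$ for $Y\subseteq B$, and $F(Y)=-H2^{|\tau(Y)|}$ otherwise. Then $-H2^{|\tau(Y)|}\le F(Y)\le0$ for all $Y$. We check (1.1) for $F$.

*Case 1: $X\vee Y\subseteq B$.* All five sets lie in $B$, and the inequality is inherited from $f$.

*Case 2: $X$ and $Y$ are comparable.* If $X\preceq Y$, then $X\vee Y=Y$, $X\sqcap Y=X$ and $X\diamond Y=\emptyset$. So equality holds.

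*Case 3: neither of the above.* Both $\tau(X)$ and $\tau(Y)$ are proper subsets of $\tau(X\vee Y)$. Hence
$$F(X)+F(Y)\ge-H2^{|\tau(X\vee Y)|}=F(X\vee Y),$$
and the other two terms of (1.1) are non-positive.

Thus $F$ is c-submodular. Adding the linear function $H2^{|E|}\,|Y\setminus B|$ gives the required extension. □

*Proof of Theorem 1.4.* Suppose that $\mathcal L$ is a poset shelling. Then so is $\mathcal L^N$. On a poset shelling, c-submodularity is equivalent to the condition $f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)$ for all $X,Y$ [11, Theorem 1.4]. The function which is $0$ at $\emptyset$ and $1$ elsewhere satisfies this condition, and its Lovász extension is $g$. So $g$ is convex, and $\rho(\mathcal L^N)=1$. Lemma 4.1 applies.

Suppose next that $\mathcal L$ is not a poset shelling. Then some union of two closed sets is not closed. Take an element $z$ outside this union but in its closure. Take a minimal subset $S$ of the union with $z\in\tau(S)$. Then $d=|S|\ge2$. By minimality, $S$ is an extreme set, and so is $(S\setminus\{a\})\cup\{z\}$ for every $a\in S$. No extreme set contains $S\cup\{z\}$.

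In $\mathcal L^N$, let $D$ be the union of the $N$ copies of $S$, regarded as the groups of Lemma 3.3. Let $P$ consist of the copies of $z$, and put $B=\tau(D)$. Since $D=\mathrm{ex}(B)$, it is a block of $\mathcal L^N|B$. Take $\delta=(3/2-\alpha)/2$. On the extreme sets of $\mathcal L^N|B$, define
$$f_0(Y)=u_0(Y\cap D)-|Y\cap P|,\qquad f_R(Y)=u_R(Y\cap D)-|Y\cap P|.$$
Both functions are c-submodular, with values in $[-2N,0]$.

If $Y$ contains exactly $\nu$ whole groups, then $|Y\cap D|-q\le\nu$ and $|Y\cap P|\le N-\nu$. Hence $f_0\ge-N$. On the other hand, $R\cup P$ is an extreme set and
$$f_R(R\cup P)=-(2-1/d-\delta)N<-\alpha N.$$
Extend these functions by Lemma 4.2 with $H=2N$. Lemmas 3.1 and 3.3 give
$$Q(\mathcal L^N,\alpha)\ge\tfrac23\exp(2\delta^2N).$$

Finally, let $\mathcal L$ be the geometry of three collinear points $a,z,a'$, with $z$ in the middle. Its schedules have length
$$g(c)=\max\bigl\{c(a),\ c(a'),\ c(z)+\min\{c(a),c(a')\}\bigr\}.$$
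The inequality $c(z)+(c(a)+c(a'))/2\le3/2$ holds for the characteristic vector of every extreme set. Hence $\rho(\mathcal L)\le3/2$. In a direct power the copies are scheduled in parallel, so the length is the maximum of their lengths. Therefore $\rho(\mathcal L^N)\le3/2$, and Lemma 4.1 attains the factor $3/2$ with $O(N^3)$ queries. □

**Remark 4.3.** Take the vertices of a convex $2N$-gon together with the midpoints of alternate edges, with closure given by the convex hull. This geometry is the $N$th power of three collinear points. So exponentially many queries can be needed even for point sets in the plane. On this point set a linear function is minimized separately on each triple, so the difficulty does not come from linear optimization over the extreme sets.

## 5 Summary and remarks

We have shown that the greedy algorithm and the convexity theorem of [11] do not extend to a polynomial minimization theorem. The worst-case factor attainable with polynomially many queries is $\Omega(n/\log n)$, and it can be made smaller than any fixed positive multiple of $n$. For the factors $n^{1-\delta}$, we have determined the exponent of the query complexity. For fixed depth, rounding along one greedy chain already gives the optimal factor.

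Two gaps remain in the exponent in Theorem 1.2. The factor $2^{O(\sqrt{\log s})}$ comes from the recursion in Lemma 2.3, and the factor $\log\alpha$ comes from enumerating small sets. In particular, we do not know whether a single polynomial bound on the number of queries allows a factor $o(n)$.

Our upper bounds count queries only, and we make no claim about running time. The lower bounds allow unlimited computation and need no complexity assumption. All the results concern inequality (1.1), which differs from the usual submodular inequality on the lattice $\mathcal L$.
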